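# Expansion of the optimal DC power flow at very high voltage without constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study loss minimization on a connected direct current network, with bounds on voltages and powers, when the reference voltage tends to infinity and lies within the voltage bounds. Bonnans obtained an analytic expansion of the solution under a linear independence hypothesis. We determine exactly the networks on which no constraint qualification is needed. On these networks, whatever the bounds, either there is no feasible point near the reference voltage, or the solution is unique, analytic in the small parameter, and given to first order by the linearized problem. They are characterized by an algebraic condition on the admittance matrix. This condition holds for almost all admittances on any graph. It holds for all admittances if and only if no cycle avoiding the reference node has length five or more. On an arbitrary network, the same alternative holds under directional qualification, or when the voltage bounds equal to the reference value are all on one side. Outside these cases uniqueness can fail, and any positive rational exponent can occur.

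**Key-words:** electrical networks, asymptotic analysis, expansion of solutions, constraint qualification, Stieltjes matrices.

**AMS subject classifications.** 90C31, 90C35, 49K40

**1. Introduction.** In a direct current (DC) network, the power injected at a node is a quadratic function of the voltages. Minimizing the losses under two-sided bounds on voltages and powers is therefore a nonconvex problem. Bonnans [4] studied it when the reference voltage is of order $1/\sqrt\varepsilon$, with $\varepsilon\downarrow0$, and lies within the voltage bounds. Under a directional qualification condition, he showed that the leading terms of the cost and solution are given by a quadratic problem [4, Theorem 6.2]. Under the stronger hypothesis that the active constraints of this quadratic problem are linearly independent, he showed that the solution is analytic in $\varepsilon$ [4, Theorem 6.4]. Both hypotheses depend on the bounds, and both can fail on a network with two lines.

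This paper identifies the networks on which such hypotheses are unnecessary. Let $Z$ be the admittance matrix, and let $\circ$ denote the componentwise product. We say that the network is *separating* if, for all vectors $u$ and $w$,

$$w\circ Zu=0\ \text{ and }\ u\circ Zw=0\quad\Longrightarrow\quad u\circ w=0. \tag{1}$$

Our main result, Theorem 6.2, states that (1) is necessary and sufficient for the following alternative to hold for every choice of bounds compatible with the reference voltage. Either there is no feasible point near the reference voltage, or the solution is unique and has the analytic expansion of [4].

On every graph, (1) holds for almost all admittances. It holds for all admittances exactly when every cycle avoiding the reference node has length at most four, and in particular on radial networks. On an arbitrary network, a version of (1) that takes the bounds into account is sufficient (Theorem 6.1). This version covers one-sided voltage bounds, and it also covers directional qualification, so that the linear independence hypothesis of [4] can always be dropped.

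The analytic expansion in [4] rests on the results of [5] for strongly regular problems. Ralph and Dempe [14] obtain piecewise smooth solutions under a strong second-order condition, assuming both the Mangasarian–Fromovitz and the constant rank conditions. Expansions of general analytic programs in fractional powers are studied in [6]. For DC networks, Gan and Low [8] prove exactness of a convex relaxation, and uniqueness, when the upper voltage bounds do not bind, or when they are uniform and the lower power bounds are negative. Feasibility for prescribed demands is characterized in [11]. For alternating current, linear independence is shown in [9] to hold for generic data. In contrast, our results allow degenerate bounds. The idea of using linear dependences of gradients that persist in a neighborhood is due to Janin [10] and to Qi and Wei [13].

Sections 2 and 3 state the problem and its scaled form. Section 4 collects the tools. Section 5 studies condition (1) and its relation to the limit problem. The expansions, their converse, and examples with fractional exponents are in section 6. Section 7 translates the results into physical variables.

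**Table of notations**

- $F(\mathcal P)$, $v(\mathcal P)$: feasible set and optimal value of a problem $(\mathcal P)$.
- $\mathcal S=\{1,\dots,n\}$: nodes other than the reference node $0$.
- $G$: graph formed by $\mathcal S$ and the lines with both ends in $\mathcal S$.
- $M[A,B]$, $u_A$: submatrix and subvector with the indicated indices.
- $e_k$: $k$-th vector of the canonical basis.

**2. Setting of the problem.** The admittances satisfy $Y_{kl}=Y_{lk}\ge0$ and $Y_{kk}=0$. Nodes $k$ and $l$ are joined by a line when $Y_{kl}>0$. The network, node $0$ included, is assumed connected. The $n\times n$ matrix

$$Z_{kk}:=\sum_{l=0}^nY_{kl},\qquad Z_{kl}:=-Y_{kl}\quad(k\ne l)$$

is then positive definite. If $V\in\mathbb R^n$ is the vector of voltages on $\mathcal S$, the injected currents are $Z(V-V_0)$, where the scalar $V_0$ is subtracted from each component. The problem of [4] is

$$(\mathcal P_\varepsilon)\qquad\begin{cases}\displaystyle\min_{V,P}\ \tfrac12(V-V_0)^tZ(V-V_0);\quad Z(V-V_0)=P/V;\\[2pt] V_0=V^R/\sqrt\varepsilon;\quad V^\flat/\sqrt\varepsilon\le V\le V^\sharp/\sqrt\varepsilon;\quad P^\flat\le P\le P^\sharp.\end{cases}$$

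Here $V^R>0$ and $P^\flat\le P^\sharp$. Lower bounds may equal $-\infty$ and upper bounds $+\infty$. The power at node $0$ is free. As in [4], we assume throughout that

$$(H1)\qquad V^\flat\le V^R\le V^\sharp\quad\text{and}\quad V^\flat_k<V^\sharp_k\ \text{ for all }k\in\mathcal S.$$

**3. The high voltage scaling.** Set $x:=\sqrt\varepsilon\,V-V^R$ and

$$f(x):=\tfrac12x^tZx,\qquad p_k(x):=(V^R+x_k)(Zx)_k.$$

Then $P=p(x)/\varepsilon$, and $v(\mathcal P_\varepsilon)=v(\tilde{\mathcal P}_\varepsilon)/\varepsilon$, where

$$(\tilde{\mathcal P}_\varepsilon)\qquad\min_x f(x);\quad V^\flat\le V^R+x\le V^\sharp;\quad\varepsilon P^\flat\le p(x)\le\varepsilon P^\sharp,$$

the voltages $V^R+x_k$ being nonzero. In a fixed neighborhood of $0$, the constraints reduce to

$$p_k(x)\le\varepsilon P^\sharp_k,\qquad-p_k(x)\le-\varepsilon P^\flat_k,\qquad x_k\le0\ \text{ if }V^\sharp_k=V^R,\qquad-x_k\le0\ \text{ if }V^\flat_k=V^R,$$

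where infinite bounds are omitted. We write them as

$$g_i(x)\le\varepsilon b_i,\qquad i\in I.$$

Each $g_i$ is a polynomial of degree at most two, with $g_i(0)=0$. A *multiplier* associated with a feasible $x$ near $0$ is a vector $\lambda\in\mathbb R^I_+$ such that

$$Zx+\sum_i\lambda_i\nabla g_i(x)=0,\qquad\lambda_i\,(g_i(x)-\varepsilon b_i)=0\quad(i\in I).\tag{2}$$

The quadratic problem of [4] is

$$(SP)\qquad\min_d f(d);\quad g_i'(0)d\le b_i,\quad i\in I.$$

Its power constraints read $P^\flat\le V^RZd\le P^\sharp$. When it is feasible, it has a unique solution $\bar d$.

By [4, Lemma 5.1], *directional qualification* means that some $d\in F(SP)$ satisfies all the constraints strictly, except pairs of equal power bounds. The hypothesis of [4, Theorem 6.4], linear independence of the active constraints at $\bar d$, implies directional qualification.

**4. Mathematical tools.** A *Stieltjes matrix* is a symmetric positive definite matrix with nonpositive off-diagonal entries. Its graph joins $k\neq l$ when the entry $(k,l)$ is nonzero. Its principal submatrices are Stieltjes matrices. Its inverse is nonnegative, and the entry $(k,l)$ of the inverse is positive exactly when $k$ and $l$ lie in the same connected component [2]. The matrix $Z$ is a Stieltjes matrix with graph $G$.

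The first lemma follows the idea of asymptotic linear programming [12]. We use the fact that a nonzero function meromorphic at $0$ has constant sign for small $\varepsilon>0$.

**LEMMA 4.1.** *Consider a convex quadratic program whose coefficients are meromorphic functions of $\varepsilon$ at $0$. If it has a unique solution for all small $\varepsilon>0$, then this solution coincides, for small $\varepsilon>0$, with a function meromorphic at $0$.*

*Proof.* The primal-dual solutions form a finite union of polyhedra, one for each complementarity pattern. A nonempty polyhedron has a minimal face, which is an affine space defined by some of its constraints written as equalities. It therefore contains a point obtained by setting some coordinates to zero and applying Cramer's rule to a subsystem.

There are finitely many such formulas, so one of them gives a primal-dual solution along a sequence $\varepsilon_j\downarrow0$. This formula is meromorphic. Each equality or inequality that it satisfies along the sequence holds for all small $\varepsilon>0$. □

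The second lemma uses Fletcher's model of a maximum of smooth functions [7]. Set $\|h\|^2:=h^tZh$.

**LEMMA 4.2.** *Let $F_1,\dots,F_m$ be polynomials in $(x,\varepsilon)$, of degree two in $x$, whose Hessians $H_i$ with respect to $x$ are constant and satisfy*

$$|h^t(H_i-Z)h|\le\tfrac16\|h\|^2\quad\text{for all }h.$$

*Then the minimizer $\hat x(\varepsilon)$ of $F:=\max_iF_i(\cdot,\varepsilon)$ is, for small $\varepsilon>0$, the sum of a convergent power series in $\varepsilon$.*

*Proof.* By strong convexity, $\hat x(\varepsilon)$ is unique and stays bounded as $\varepsilon\downarrow0$. It is a semialgebraic function of $\varepsilon$. It therefore has a convergent Puiseux expansion, that is, an expansion in nonnegative powers of $\varepsilon^{1/q}$ for some integer $q$ [3].

Suppose that a noninteger exponent occurs, and let $r$ be the smallest one. Then

$$\hat x=y(\varepsilon)+c\,\varepsilon^r+o(\varepsilon^r),$$

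with $y$ a polynomial and $c\neq0$. Define

$$\Psi(x):=\max_i\big[F_i(y,\varepsilon)+\nabla_xF_i(y,\varepsilon)^t(x-y)\big]+\tfrac12\|x-y\|^2.$$

Then $|F(x)-\Psi(x)|\le\frac1{12}\|x-y\|^2$. Minimizing $\Psi$ is a quadratic program after adding one variable, so its minimizer $z(\varepsilon)$ is meromorphic by Lemma 4.1.

Put $\alpha:=\|\hat x-y\|$ and $\beta:=\|\hat x-z\|$. Strong convexity gives

$$\Psi(\hat x)\ge\Psi(z)+\tfrac12\beta^2,\qquad F(z)\ge F(\hat x)+\tfrac5{12}\beta^2.$$

Adding these inequalities, we get

$$11\beta^2\le\alpha^2+\|z-y\|^2\le3\alpha^2+2\beta^2,$$

so that $\beta^2\le\alpha^2/3$. In particular $z-y=O(\varepsilon^r)$. Since $z-y$ is meromorphic and $r$ is not an integer, $z-y=o(\varepsilon^r)$. Hence $\beta/\alpha\to1$, a contradiction. □

**5. Analysis of the limit problem.** We call a vector $w$ *separating* if the implication (1) holds for this $w$ and every $u$. Thus the network is separating when all vectors are.

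We call $w\ne0$ an *obstruction* if

$$\begin{gathered}w_k>0\Rightarrow P^\sharp_k<+\infty,\qquad w_k<0\Rightarrow P^\flat_k>-\infty,\\(Zw)_k>0\Rightarrow V^\flat_k=V^R,\qquad(Zw)_k<0\Rightarrow V^\sharp_k=V^R,\\\sigma(w):=\sum_{w_k>0}w_kP^\sharp_k+\sum_{w_k<0}w_kP^\flat_k\le0.\end{gathered}$$

Our replacement for the qualification hypotheses of [4] is

$$(H3)\qquad\text{every obstruction is separating.}$$

On a separating network, (H3) holds for all bounds. The next lemma gives two conditions on the bounds that imply (H3) on any network.

**LEMMA 5.1.** *Hypothesis (H3) holds in each of the following cases:*

(i) *directional qualification holds;*

(ii) *no connected component of $G$ contains both a node with $V^\flat_k=V^R$ and a node with $V^\sharp_l=V^R$.*

*Proof.* (i) Let $d$ be given by directional qualification, and suppose that $w$ is an obstruction. The power constraints give $V^Rw^tZd\le\sigma(w)\le0$. Since $Zw\ne0$, the strict voltage constraints give $(Zw)^td>0$. So there is no obstruction.

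(ii) Let $w$ be an obstruction. On each component of $G$, the entries of $Zw$ are all nonnegative or all nonpositive. By positivity of the inverse, $w$ is either identically zero or nowhere zero on that component. If $w\circ Zu=0$, then $Zu$, and hence $u$, vanishes on every component of the second kind. Thus $u\circ w=0$. □

A *circuit* is a set $C\subset I$ with the following two properties. It does not contain both power bounds of any node. The gradients $\nabla g_i(0)$, $i\in C$, satisfy, up to scaling, exactly one linear relation

$$\sum_{i\in C}\nu_i\nabla g_i(0)=0,$$

and all its coefficients $\nu_i$ are positive.

With a circuit we associate a vector $w$. Set $w_k:=\nu_i$ if $i\in C$ is the upper power bound at $k$, set $w_k:=-\nu_i$ if it is the lower one, and set $w_k:=0$ otherwise. By (H1), each node carries at most one voltage constraint of $I$. It follows that $w\ne0$. Since $p'(0)=V^RZ$, it also follows that $C$ contains the lower voltage bound at $k$ exactly when $(Zw)_k>0$, and the upper one exactly when $(Zw)_k<0$. Finally $\sigma(w)=\sum_C\nu_ib_i$. Hence $w$ is an obstruction if $\sum_C\nu_ib_i\le0$.

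**LEMMA 5.2.** *Let $C$ be a circuit whose vector $w$ is separating. Then there is a ball centered at $0$ containing no two points $x,x'$ such that $g_i(x')<g_i(x)$ for all $i\in C$.*

*Proof.* The common kernel of the $g_i'(0)$, $i\in C$, is

$$N=\{u:\ w\circ Zu=0,\ u\circ Zw=0\},$$

and it has dimension $n-|C|+1$. Let $u\in N$ and $w_k\ne0$. Then $(Zu)_k=0$, and $u_k=0$ because $w$ is separating. Hence, for every $x$,

$$p_k'(x)u=(V^R+x_k)(Zu)_k+u_k(Zx)_k=0.$$

The voltage constraints are linear, so $N$ lies in the kernel of every $g_i'(x)$, $i\in C$. These gradients are therefore dependent for every $x$.

Near $0$, any $|C|-1$ of them remain independent. Consequently, on some ball, they satisfy a relation whose coefficients $\nu_i(x)$ are continuous and positive. For $x,x'$ in this ball, let $y$ be their midpoint. Since the $g_i$ have degree at most two,

$$\sum_{i\in C}\nu_i(y)\,\big(g_i(x)-g_i(x')\big)=\sum_{i\in C}\nu_i(y)\,g_i'(y)(x-x')=0.$$

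The conclusion follows. □

We now determine which networks are separating. In the next two propositions the set of lines is fixed, and their admittances range over the positive numbers.

**PROPOSITION 5.3.** *There is a nonzero polynomial in the admittances that vanishes whenever the network is not separating.*

*Proof.* Each minor of $Z$ is a polynomial in the admittances. Take the product of those that are not identically zero.

Let $u,w$ violate (1), with $u_kw_k\ne0$. Let $A$ and $B$ be the supports of $w$ and $u$, and put $M:=Z[A,B]$. Then $Mu_B=0$ and $w_A^tM=0$. For $s>0$, set $Z^s:=Z+se_ke_k^t$. If $Z^s[A,B]h=0$, multiplication by $w_A^t$ gives $h_k=0$. So the kernel of $Z^s[A,B]$ is $\ker M\cap\{h_k=0\}$, a proper subspace of $\ker M$. Hence some minor vanishes for $Z$ but not for $Z^s$.

Put $\theta:=(Z^s)^{-1}(Y_{l0})_{l\in\mathcal S}$. For $s=0$ all entries of $\theta$ equal $1$, so $\theta>0$ for small $s$. Comparing off-diagonal entries and row sums shows that $\operatorname{diag}(\theta)Z^s\operatorname{diag}(\theta)$ is the matrix of the network with admittances $\theta_l\theta_mY_{lm}$ and $\theta_lY_{l0}$. This network has the same lines, and the minor above does not vanish for it. That minor is therefore a factor of our product. □

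**PROPOSITION 5.4.** *The network is separating for all admittances if and only if $G$ has no cycle of length five or more.*

*Proof.* **Sufficiency.** We prove (1) for every Stieltjes matrix $M$ whose graph has no such cycle. Take a counterexample $(M,u,w)$ of minimal order $n$, and put $z_k:=(u_k,w_k)$. By minimality, the graph is connected and no $z_k$ is zero. Partition the nodes into

$$K:=\{u_kw_k\ne0\}\ne\emptyset,\qquad U:=\{w_k=0\},\qquad W:=\{u_k=0\}.$$

Then $Mu=0$ on $K\cup W$, and $Mw=0$ on $K\cup U$.

*Step 1: $|U|\ge2$ and $|W|\ge2$.* Let $K_0$ be a component of the graph induced on $K$. On $K_0$ we have $Mu=0$ and $u\ne0$, and $M[K_0,K_0]$ is invertible. So $K_0$ has a neighbor $k\in U$. Likewise it has a neighbor $l\in W$.

Let $\hat M$ be the Schur complement obtained by eliminating $K$. Then

$$\hat M_{kl}=M_{kl}-M[k,K]\,M[K,K]^{-1}M[K,l]<0.$$

Since $Mw=0$ on $K\cup\{k\}$, we have $\sum_{j\in W}\hat M_{kj}w_j=0$. The term $j=l$ is nonzero, so $|W|\ge2$. By symmetry $|U|\ge2$. In particular $n\ge5$.

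*Step 2: there is no cut vertex.* Suppose that removing $c$ leaves nonempty sets $S_1,S_2$ with no edge between them. Sum the identity $u_k(Mw)_k-w_k(Mu)_k=0$ over $k\in S_j$. The terms internal to $S_j$ cancel, leaving

$$\sum_{k\in S_j}M_{ck}(u_kw_c-w_ku_c)=0.$$

Hence $-\sum_{k\in S_j}M_{ck}z_k=t_jz_c$ for some real $t_j$.

Let $M^j$ be the principal submatrix on $S_j\cup\{c\}$, with its diagonal entry at $c$ replaced by a number $m_j$. The restrictions of $u$ and $w$ satisfy the premises of (1) for $M^j$ as soon as $(m_j-t_j)u_cw_c=0$.

If $c\notin K$, take $m_j=M_{cc}$ and choose $j$ such that $S_j$ meets $K$. This is a smaller counterexample.

If $c\in K$, then $t_1+t_2=M_{cc}$. Put $\tau_j:=M[c,S_j]M[S_j,S_j]^{-1}M[S_j,c]$. Since $M$ is positive definite, $M_{cc}>\tau_1+\tau_2$, so $t_j>\tau_j$ for some $j$. With $m_j=t_j$ the matrix $M^j$ is positive definite, and we again have a smaller counterexample.

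*Step 3: there is a pair $H$ of nodes such that every other node has neighborhood exactly $H$.* This is an elementary fact about graphs. The graph is 2-connected, and a longest cycle has length at most four. By Menger's theorem, each node off this cycle lies on a path that joins two of its nodes and otherwise avoids it. By maximality, the ends of this path are not consecutive on the cycle. So the cycle has length four, say $k_1k_2k_3k_4$, the ends are opposite, and the path has length two.

If $j$ were adjacent to $k_1,k_3$ and $j'\neq j$ to $k_2,k_4$, then $k_1jk_3k_2j'k_4$ would be a cycle of length six. We may therefore assume that all nodes outside $H:=\{k_1,k_3\}$ are adjacent to both nodes of $H$. There are at least three such nodes, so an edge between two of them would create a cycle of length five.

*Step 4.* For $j\notin H$, the vector $y_j:=-M[H,j]\in\mathbb R^2$ has positive entries, and

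$$y_j^tw_H=0\quad(j\in U\setminus H),\qquad y_j^tu_H=0\quad(j\in W\setminus H),\tag{3}$$

while $M_{jj}z_j=(y_j^tu_H,\,y_j^tw_H)$ for $j\in K\setminus H$. Since $K\ne\emptyset$, both $u_H$ and $w_H$ are nonzero.

If $w_H$ had a zero entry, (3) would give $U\subset H$. Step 1 would then give $U=H$, hence $w_H=0$, which is false. The same argument applies to $u_H$. Thus $H\subset K$.

The equation $(Mu)_K=0$ now yields

$$u_H=\big(M[K,K]^{-1}\big)[H,H]\sum_{j\in U}u_jy_j.$$

By (3), the vectors $y_j$, $j\in U$, are proportional to one another. So $u_H$ is a nonzero multiple of a vector with positive entries. This contradicts (3) for $j\in W$.

**Necessity.** Number the nodes so that $1,2,\dots,m$ is a cycle of $G$, with $m\ge5$, and put $E:=\{5,\dots,m\}$. Give admittance $\eta$ to the chords of this cycle, and admittance $1$ to all other lines except $\{1,2\}$. For $k\in\{1,3\}$ and $l\in\{2,4\}$, set

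$$\hat Y_{kl}:=Y_{kl}+Y[k,E]\,Z[E,E]^{-1}Y[E,l].$$

At $\eta=0$, the matrix $Z[E,E]$ is a Stieltjes matrix whose graph is a path. Thus $\hat Y_{32}=\hat Y_{34}=1$, $\hat Y_{14}>0$ and $\hat Y_{12}=Y_{12}$. The admittance $Y_{12}$ enters these quantities only as the first term of $\hat Y_{12}$. For small $\eta\geq0$, we can therefore choose $Y_{12}>0$ so that

$$\hat Y_{12}\hat Y_{34}=\hat Y_{14}\hat Y_{32}.$$

Define $u$, supported in $\{2,4\}\cup E$, and $w$, supported in $\{1,3\}\cup E$, by

$$(u_2,u_4):=(-\hat Y_{34},\hat Y_{32}),\qquad(w_1,w_3):=(\hat Y_{34},-\hat Y_{14}),\qquad(Zu)_E=(Zw)_E=0.$$

For $k=1,3$ we get $(Zu)_k=-\hat Y_{k2}u_2-\hat Y_{k4}u_4=0$. Similarly $(Zw)_l=0$ for $l=2,4$. So the premises of (1) hold.

At $\eta=0$, the vectors $u_E$ and $w_E$ are columns of $Z[E,E]^{-1}$, hence positive. They remain positive for small $\eta>0$, and (1) fails. □

**6. Expansions of solutions and multipliers.** We consider two mutually exclusive conclusions.

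**(E1)** There is $\rho>0$ such that, for all small $\varepsilon>0$, no feasible point of $(\tilde{\mathcal P}_\varepsilon)$ satisfies $|x|\le\rho$.

**(E2)** Problem $(SP)$ is feasible. For all small $\varepsilon>0$, problem $(\tilde{\mathcal P}_\varepsilon)$ has a unique global solution $x^\varepsilon$, and this solution has multipliers. The solution, its multiplier $\lambda^\varepsilon$ of least norm, and the optimal value are sums of convergent power series in $\varepsilon$, with

$$x^\varepsilon=\varepsilon\bar d+O(\varepsilon^2),\qquad\lambda^\varepsilon=O(\varepsilon),\qquad v(\tilde{\mathcal P}_\varepsilon)=\varepsilon^2v(SP)+O(\varepsilon^3).$$

If $V^\flat>0$ and the power bounds are finite, every feasible point satisfies $Zx=O(\varepsilon)$. In that case (E1) simply says that the problem is infeasible for small $\varepsilon$.

**THEOREM 6.1.** *Assume (H1) and (H3). Then (E1) or (E2) holds. Under (H1) and directional qualification, (E2) holds.*

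*Proof.* Let $\mathcal B$ be a ball centered at $0$ on which the constraints reduce to $g_i(x)\le\varepsilon b_i$, $i\in I$. Choose it small enough for Lemma 5.2 to apply to each of the finitely many circuits whose vector is separating. For $\delta>0$, put

$$\Phi(x,\varepsilon):=f(x)+\delta\max\Big(0,\ \max_{i\in I}\,(g_i(x)-\varepsilon b_i)\Big).$$

For small $\delta$, Lemma 4.2 applies, and the minimizer $\hat x(\varepsilon)$ of $\Phi(\cdot,\varepsilon)$ is analytic. Since $f(\hat x)\le\Phi(0,\varepsilon)=O(\varepsilon)$, it tends to $0$. Hence $\hat x=O(\varepsilon)$.

Set

$$t(\varepsilon):=\max\Big(0,\ \max_i\,(g_i(\hat x)-\varepsilon b_i)\Big),\qquad J:=\{i:\ g_i(\hat x)-\varepsilon b_i=t(\varepsilon)\}.$$

By analyticity, for small $\varepsilon>0$ the set $J$ is constant, and $t$ is either always positive or identically zero. The optimality condition for $\Phi$ provides $\lambda\ge0$, supported in $J$, such that

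$$Z\hat x+\sum_{i\in J}\lambda_i\nabla g_i(\hat x)=0,\qquad\sum_{i\in J}\lambda_i\le\delta,\tag{4}$$

with equality in the second relation when $t>0$.

*Case $t>0$.* Passing to the limit in (4) along a sequence, we obtain a nonzero $\nu\ge0$, supported in $J$, with $\sum\nu_i\nabla g_i(0)=0$. Choose such a $\nu$ with minimal support $C$. Every relation supported in $C$ is a multiple of $\nu$, since otherwise a suitable combination would be nonnegative and have smaller support. The two power bounds of a node cannot both be violated, so they are not both in $J$. Thus $C$ is a circuit. Moreover,

$$0<t\sum_C\nu_i=\sum_C\nu_ig_i(\hat x)-\varepsilon\sum_C\nu_ib_i=O(\varepsilon^2)-\varepsilon\sum_C\nu_ib_i.$$

Hence $\sum_C\nu_ib_i\le0$. The vector of $C$ is therefore an obstruction, and it is separating by (H3).

For small $\varepsilon$ we have $\hat x\in\mathcal B$. A feasible point $x'\in\mathcal B$ would satisfy $g_i(x')\le\varepsilon b_i<g_i(\hat x)$ for all $i\in C$, contrary to Lemma 5.2. So (E1) holds.

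*Case $t\equiv0$.* Now $\hat x$ is feasible. Since $\Phi=f$ at the feasible points of $\mathcal B$, it is the unique minimizer of $f$ among them. Outside $\mathcal B$ the cost exceeds a positive constant, whereas $f(\hat x)=O(\varepsilon^2)$. So $x^\varepsilon:=\hat x(\varepsilon)$ is the unique global solution for small $\varepsilon$.

By (4), this solution has a multiplier of norm at most $\delta$. As (E1) is false, the same case occurs for every smaller $\delta$, with the same solution. Hence the least-norm multiplier $\lambda^\varepsilon$ tends to $0$. It is meromorphic by Lemma 4.1, so it is analytic and vanishes at $0$.

Write $x^\varepsilon=\varepsilon d+O(\varepsilon^2)$ and $\lambda^\varepsilon=\varepsilon\mu+O(\varepsilon^2)$. The leading terms in (2) and in the constraints give

$$Zd+\sum_i\mu_i\nabla g_i(0)=0,\qquad\mu_i\ge0,\qquad g_i'(0)d\le b_i,\qquad\mu_i\,(g_i'(0)d-b_i)=0.$$

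These are the optimality conditions of $(SP)$. Thus $d=\bar d$, and (E2) holds.

Finally, assume directional qualification, with associated point $d$. Then (H3) holds by Lemma 5.1. By the inverse function theorem, the equation $p(x)=\varepsilon V^RZd$ has a solution $x=\varepsilon d+O(\varepsilon^2)$. This point satisfies the power bounds and, for small $\varepsilon$, the voltage bounds. This excludes (E1). □

**Remark.** Without qualification, feasibility of $(SP)$ does not decide between the two conclusions. Take the path $0$–$1$–$2$ with unit admittances, $V^R=1$ and fixed powers $(-2,1)$. The power flow near $0$ satisfies $x_2=-2\varepsilon^2+O(\varepsilon^3)$. The single voltage bound $V^\sharp_2=1$ gives (E2), and the single bound $V_2^\flat=1$ gives (E1). In both cases $(SP)$ is feasible and directional qualification fails.

We can now state the main result.

**THEOREM 6.2.** *For a connected network and $V^R>0$, the following are equivalent:*

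(i) *the network is separating;*

(ii) *for all bounds satisfying (H1), either (E1) or (E2) holds;*

(iii) *for all bounds satisfying (H1) such that $v(\tilde{\mathcal P}_\varepsilon)=O(\varepsilon^2)$, we have $v(\tilde{\mathcal P}_\varepsilon)/\varepsilon^2\to v(SP)$.*

*Proof.* Theorem 6.1 shows that (i) implies (ii). Under (E1) the optimal value is bounded away from zero, so (ii) implies (iii). We assume that (i) fails and construct bounds that violate (iii).

*Step 1: a minimal pair.* Choose $u,w$ violating (1), with the support $A$ of $w$ as small as possible. Fix $k$ with $u_kw_k\ne0$, and let $T$ be the support of $Zw$. Then $u_T=0$ and $(Zu)_A=0$. Since $w^tZw>0$, we can also fix $j\in A\cap T$. Set

$$X:=\{d:\ d_T=0\},\qquad N:=\{d\in X:\ (Zd)_A=0\}.$$

We claim that the map $d\mapsto(Zd)_A$ sends $X$ onto the hyperplane $w_A^\perp$ of $\mathbb R^A$. A vector $w'$ supported in $A$ is orthogonal to the image exactly when $Zw'$ is supported in $T$. Such a vector satisfies $w'\circ Zu=u\circ Zw'=0$. If these vectors were not all multiples of $w$, one of them would be nonzero with $w'_k=0$. For a suitable $s$, the pair $(u,w-sw')$ would then violate (1) with a smaller support. This proves the claim.

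*Step 2: choice of the bounds.* Let $X'$ be the orthogonal complement of $N$ in $X$ for the scalar product defined by $Z$. On $X'$ consider the forms

$$q(d):=\sum_{l\in A}w_l(Zd)_l\,d_l,\qquad\ell(d):=\sum_{l\in A}w_l(Zd)_l\,u_l.$$

Since $k\in A\setminus T$, we have $e_k\in X'$, and $q(e_k)=w_kZ_{kk}\ne0$. By Step 1, some $d\in X'$ satisfies $(Zd)_A=e_k/w_k-e_j/w_j$, and then $\ell(d)=u_k\ne0$.

Neither form is identically zero, so there is $d^*\in X'$ at which both are nonzero. Replacing $w$ by $-w$ if necessary, we assume $q(d^*)>0$. Put $\pi:=(Zd^*)_A$, so that $\sum_Aw_l\pi_l=0$. Choose

$$P^\flat_l=P^\sharp_l:=V^R\pi_l\ \ (l\in A),\qquad V^\flat_l:=V^R\ \text{ if }(Zw)_l>0,\qquad V^\sharp_l:=V^R\ \text{ if }(Zw)_l<0.$$

All other bounds are infinite. Then (H1) holds.

If $d\in F(SP)$, the terms $(Zw)_ld_l$ are nonnegative, and their sum is $\sum_Aw_l\pi_l=0$. Hence $d_T=0$. It follows that $F(SP)=d^*+N$, and that $\bar d=d^*$.

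*Step 3: the value is $O(\varepsilon^2)$.* Consider, for $d\in X$, the system

$$(Zd)_l=\frac{V^R\pi_l}{V^R+\varepsilon d_l}\quad(l\in A\setminus\{j\}),\qquad\sum_{l\in A}\frac{w_l\pi_ld_l}{V^R+\varepsilon d_l}=0.\tag{5}$$

At $\varepsilon=0$ this system is linear. The map $d\mapsto(Zd)_{A\setminus\{j\}}$ is onto by Step 1. Its kernel contains $u$, at which the last linear form equals $\ell(d^*)/V^R\ne0$. So the whole linear map is onto. By the implicit function theorem, (5) has a bounded solution $d(\varepsilon)$ for small $\varepsilon$.

Since $\sum_Aw_l\pi_l=0$, we have the identity

$$\sum_{l\in A}\frac{w_lV^R\pi_l}{V^R+x_l}=-\sum_{l\in A}\frac{w_l\pi_lx_l}{V^R+x_l}.\tag{6}$$

At $x=\varepsilon d(\varepsilon)$, both sides vanish by (5). Also $w^tZd=0$ on $X$, and $w_j\ne0$. Therefore the first equation in (5) holds for $l=j$ as well. So $\varepsilon d(\varepsilon)$ is feasible, and $v(\tilde{\mathcal P}_\varepsilon)=O(\varepsilon^2)$.

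*Step 4: the limit is not $v(SP)$.* A feasible point satisfies $(Zw)^tx\ge0$, and $(Zx)_l=\varepsilon V^R\pi_l/(V^R+x_l)$ on $A$. By (6),

$$\sum_{l\in A}\frac{w_l\pi_lx_l}{V^R+x_l}\le0.\tag{7}$$

Suppose that $v(\tilde{\mathcal P}_\varepsilon)/\varepsilon^2\to v(SP)$. Take feasible points $x^\varepsilon$ with $f(x^\varepsilon)/\varepsilon^2\to v(SP)$. Then $x^\varepsilon/\varepsilon$ is bounded and its limit points solve $(SP)$, so $x^\varepsilon/\varepsilon\to d^*$. Dividing (7) by $\varepsilon$ and passing to the limit gives $q(d^*)\le0$, a contradiction. □

Combining Theorems 6.1 and 6.2 with the results of section 5, we obtain the following.

**COROLLARY 6.3.** *Assume (H1). Then (E1) or (E2) holds in each of the following cases:*

(i) *directional qualification holds, and then (E2) is the conclusion;*

(ii) *in each component of $G$, the voltage bounds equal to $V^R$ are all upper bounds or all lower bounds;*

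(iii) *$G$ has no cycle of length five or more;*

(iv) *the admittances avoid a proper algebraic set that depends only on the set of lines.*

*If $G$ has a cycle of length five or more, there are admittances, and bounds satisfying (H1), for which both (E1) and (E2) fail.*

The converse in Theorem 6.2 shows that the leading term can be wrong. We finally show that uniqueness and analyticity can fail too. The construction obtains products from sums and inverses, as in [1].

**PROPOSITION 6.4.** *For every rational $r>0$ there are a network and bounds satisfying (H1) such that, for all small $\varepsilon>0$, problem $(\tilde{\mathcal P}_\varepsilon)$ has exactly two solutions. At one node, their values are $\varepsilon^r$ and $-\varepsilon^r$.*

*Proof.* Take $V^R=1$. Unless stated otherwise, the voltage bounds are $1/2$ and $2$, and the admittances equal $1$.

*Sensors.* Given nodes $k_i$, numbers $a_i>0$ and a real $c$, add a node $s$ joined to each $k_i$ with admittance $a_i$. Give it $V^\flat_s=1$ and fixed power $-c$. Add a node $s'$ joined only to $s$, with $V^\sharp_{s'}=1$ and fixed power $0$. The power constraint at $s'$ gives $x_{s'}=x_s$, so both vanish. The power constraint at $s$ then reads

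$$\sum_ia_ix_{k_i}=c\,\varepsilon.$$

*Variables.* A variable $\xi$ is a pair of nodes joined to node $0$, without power bounds, whose values are forced by a sensor to be $\xi$ and $-\xi$. Further lines can be attached to these nodes freely. Sensors thus impose arbitrary homogeneous linear equations between variables and $\varepsilon$.

*Inverses.* Given variables $\xi$ and $t$, introduce a variable $\zeta=2\xi-t$. Add a node $k$ with fixed power $1$. Join it to the node carrying $\zeta$, and to a sensor imposing $x_k+(-\xi)=0$. Its power constraint is $(1+\xi)(2\xi-\zeta)=\varepsilon$, that is, $t=\varepsilon/(1+\xi)$.

*Products.* We can therefore impose

$$\frac{\varepsilon}{1+\xi}+\frac{\varepsilon}{1-\xi}=\frac{2\varepsilon}{1-\eta},$$

which for $\varepsilon>0$ means $\eta=\xi^2$. Products follow by polarization.

Write $r=a/b$ with positive integers $a,b$, and impose $\xi^{2b}=\varepsilon^{2a}$. The value of $x$ at each node is a function of $(\xi,\varepsilon)$ that is continuous at the origin and vanishes there. So the bounds $1/2$ and $2$ are respected for small $\varepsilon$, and there are exactly two feasible points, given by $\xi=\pm\varepsilon^r$.

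Take two copies of this network sharing node $0$, and add a sensor imposing $\xi+\xi'=0$. There are still exactly two feasible points. The symmetry between the copies exchanges them, so they have the same cost. □

**7. Return to the physical variables.** Undoing the scaling of section 3 gives the following statement.

**THEOREM 7.1.** *Assume (H1) and (H3), the latter being true in each case of Corollary 6.3. Then exactly one of the following holds.*

(i) *There is $c>0$ such that $v(\mathcal P_\varepsilon)\ge c/\varepsilon$ for small $\varepsilon>0$. If $V^\flat>0$ and the power bounds are finite, this means that $(\mathcal P_\varepsilon)$ is infeasible.*

(ii) *For small $\varepsilon>0$, problem $(\mathcal P_\varepsilon)$ has a unique solution $(V^\varepsilon,P^\varepsilon)$. The functions $\sqrt\varepsilon\,V^\varepsilon$, $P^\varepsilon$ and $v(\mathcal P_\varepsilon)$ extend analytically to $\varepsilon=0$, and*

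$$V^\varepsilon=\frac{V^R}{\sqrt\varepsilon}+\sqrt\varepsilon\,\bar d+O(\varepsilon^{3/2}),\qquad P^\varepsilon=V^RZ\bar d+O(\varepsilon),\qquad v(\mathcal P_\varepsilon)=\varepsilon\,v(SP)+O(\varepsilon^2).$$

**Concluding remark.** On a separating network, under (H1), the losses either decay at least like the inverse square of the reference voltage, or no operating point close to that voltage exists. On other networks this can fail badly. In Proposition 6.4 with $r<1/2$, all feasible voltages are asymptotic to the reference voltage. Yet the minimal loss is at least a constant times $\varepsilon^{2r-1}$, and so tends to infinity as the voltage is raised.
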